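\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}
\newtheorem{exmp}{Example}

\title{Short proofs of forward invariance and $C^2$ continuity for constrained attitude maneuvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rigid body must often change its attitude without leaving a prescribed region. For regions made of overlapping cells on $SO(3)$, Tan and Dimarogonas constructed a $C^2$ reference trajectory and a safety controller based on a truncated barrier function. We give short, self-contained proofs of their two theorems. For the main one, on forward invariance, we write the controller as a single fraction whose denominator is positive on the whole safe set, and then use only the mean value theorem. As in the original design, the truncation must cover the singular points in the safe set. We prove that this is possible for every sufficiently small safety margin, however the cells overlap. Invariance holds on the interval of existence of each solution. Two examples show that neither qualification can be dropped.
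\end{abstract}

\section{Introduction}

Attitude constraints arise whenever a vehicle carries an instrument that must face toward, or away from, certain directions. One way to meet them is to cover the permitted part of $SO(3)$ by geodesic balls, called cells, and to plan a maneuver from cell to cell \cite{cells}. Tan and Dimarogonas \cite{source} added two results to this scheme. Their Theorem~1 provides a $C^2$ reference trajectory inside the cells. Their Theorem~2, which we regard as the main result, states that a quadratic program built from a truncated barrier function keeps a safe set forward invariant.

Two approaches to such an invariance result are in use. The first is geometric. The proof in \cite{source} solves the program in two regions, studies the limit of the controller at their interface, and applies Brezis' tangent cone theorem, which needs a Lipschitz vector field. The later general treatment \cite{hobf} also rests on Brezis' theorem. The second approach compares the barrier functions with scalar differential equations \cite{xiao,konda}. It still needs a separate result on the regularity of the controller. Such results are known when the input coefficient never vanishes \cite{xu}, and when the constraint holds strictly wherever it does vanish \cite{jankovic}.

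In this work, we replace the regularity analysis by an identity. Write $\sigma^{\pm}=\max\{\pm\sigma,0\}$. If $a\neq0$ or $\sigma>0$, the shortest vector $v$ with $a^\top v+\sigma\ge0$ is
\[
v=\frac{\sigma^-}{\|a\|^2+\sigma^+}\,a .
\]
The term $\sigma^+$ does not alter the usual projection formula, since it is nonzero only when the numerator is zero. It does keep the denominator positive at the singular points. Feasibility and regularity can then be read off together, and there is no interface to examine. Invariance follows from the standard sign argument underlying the second approach. No tangent cone theorem, comparison theorem or regularity theorem for quadratic programs is needed.

The paper makes two further contributions. 1) We locate the singular points by one Lagrange multiplier equation. This replaces the computations in $\mathbb R^{12}$ and the case analysis of \cite{source}, which treats points lying in at most two cells. It also corrects \cite[Proposition~3]{source}, which is stated with no restriction on the safety margin other than that the reference trajectory be safe, and which fails for some such margins. 2) We prove the $C^2$ property without the endpoint acceleration formulas for B\'ezier curves \cite{crouch,popiel}, by comparing the curve with a geodesic. The proofs of the two theorems are independent of each other.

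\section{Preliminaries and problem formulation}

For $\omega\in\mathbb R^3$, let $[\omega]_\times$ be the matrix of $v\mapsto\omega\times v$. The distance $d(A,B)\in[0,\pi]$ between $A,B\in SO(3)$ is the rotation angle of $A^\top B$, and $\|A-B\|_F^2=8\sin^2(d(A,B)/2)$. If $d(A,B)<\pi$, the geodesic path from $A$ to $B$ is
\[
G(A,B,\tau)=A\exp\big(\tau\log(A^\top B)\big),\quad 0\le\tau\le1 .
\]
The map $G$ is smooth, and $G(A,B,\tau)=G(B,A,1-\tau)$. The gradient $\nabla F(R)\in\mathbb R^3$ of a function on $SO(3)$ is defined by $\frac{d}{dt}F(R\exp(t[\omega]_\times))|_{t=0}=\nabla F(R)^\top\omega$.

We use the standard double cover of $SO(3)$ by the unit quaternions $\mathbb S^3\subset\mathbb R^4$. If $q,q'$ represent $A,B$, then $|q^\top q'|=\cos(d(A,B)/2)$. If $q^\top q'>0$, the geodesic path from $A$ to $B$ is represented by the points $w/\|w\|$, where $w$ runs over the chord from $q$ to $q'$.

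Fix $\theta\in(0,\pi/2)$ and finitely many distinct centers $R_i$, $i\in\mathcal N$. The \emph{cells} are $S_i=\{R:d(R,R_i)<\theta\}$, and two cells are \emph{adjacent} if they meet. If $p$ represents $R_i$, then $S_i$ is represented by the cap
\[
U_p=\{q\in\mathbb S^3:p^\top q>\kappa\},\qquad \kappa=\cos(\theta/2).
\]

Both constructions use the smooth step $s$, equal to $0$ on $(-\infty,0]$, to $1$ on $[1,\infty)$, and to
\[
s(y)=\frac{\rho(y)}{\rho(y)+\rho(1-y)},\qquad \rho(y)=\frac{e^{-1/y}}{y},
\]
on $(0,1)$. There $\rho'/\rho=(1-y)/y^2>0$, so $s'>0$. An \emph{extended class $\mathcal K$} function is continuous, strictly increasing and zero at zero. As in \cite{hobf}, we take its domain to be $\mathbb R$.\footnote{For smaller open domains, read Section~\ref{sec:cbf} on the open set of states where $\alpha(b)$ and $\beta(b_1)$ are defined. The proof is unchanged.}

\subsection{Problem formulation}

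A rigid body with symmetric positive definite inertia matrix $J$ and torque $u\in\mathbb R^3$ obeys
\begin{equation}\label{eq:dyn}
\dot R=R[\omega]_\times,\qquad J\dot\omega+[\omega]_\times J\omega=u .
\end{equation}
We write this as $\dot x=f(x)+gu$ for $x=(R,\omega)\in SO(3)\times\mathbb R^3$, and denote Lie derivatives by $L_f$ and $L_g$. A \emph{solution} under a feedback is a differentiable curve along which the feedback is defined and \eqref{eq:dyn} holds. As in \cite{hobf,konda}, a set is \emph{forward invariant} if every solution starting in it remains in it throughout its interval of existence.

\begin{prob}[reference generation]\label{p:ref}
Given cells $S_1,\dots,S_m$, each adjacent to the next, join $R_0\in S_1$ to $R_f\in S_m$ in time $T>0$ by a $C^2$ curve in their union, with zero velocity and acceleration at both ends.
\end{prob}

\begin{prob}[safety]\label{p:safe}
Modify a nominal torque so that a set of states with attitudes in $\bigcup_{i\in\mathcal N}S_i$ is forward invariant.
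\end{prob}

Sections~\ref{sec:bez} and~\ref{sec:cbf} verify the solutions proposed in \cite{source} for Problems~\ref{p:ref} and~\ref{p:safe}.

\section{B\'ezier curves through the cells}\label{sec:bez}

\subsection{The De Casteljau recursion}

The B\'ezier curve $[A_0,\dots,A_n]$ with control points $A_j\in SO(3)$ is defined \cite{park} by $[A_0](\tau)=A_0$ and
\begin{multline}\label{eq:dc}
[A_0,\dots,A_n](\tau)\\
=G\big([A_0,\dots,A_{n-1}](\tau),[A_1,\dots,A_n](\tau),\tau\big).
\end{multline}
It starts at $A_0$, and it is defined and smooth near $\tau=0$ if consecutive control points are less than $\pi$ apart. By the symmetry of $G$, reversing the control points replaces $\tau$ by $1-\tau$.

\begin{lem}\label{lem:cell}
If all control points lie in one cell, the curve is defined and smooth on $[0,1]$ and stays in that cell.
\end{lem}

\begin{proof}
Two points $q,q'\in U_p$ make an angle less than $\theta<\pi/2$, so $q^\top q'>0$. Each point $w$ of their chord has $p^\top w>\kappa$ and $\|w\|\le1$, so $w/\|w\|\in U_p$. Hence every step of \eqref{eq:dc} is defined and stays in the cell.
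\end{proof}

The next lemma rests on a fact that is classical for Euclidean B\'ezier curves.

\begin{lem}\label{lem:jet}
Let $V=[v]_\times$ with $\|v\|<\pi$. If $A_j=A_0e^{jV}$ for $j=1,2$, and consecutive control points are less than $\pi$ apart, then
\[
[A_0,\dots,A_4](\tau)=A_0e^{4\tau V}+O(\tau^3).
\]
\end{lem}

\begin{proof}
We have $G(A,B,\tau)=A+\tau F(A,B,\tau)$ with $F$ smooth. So the Taylor polynomial of degree $k$ of \eqref{eq:dc} at $0$ is determined by that of degree $k$ of $[A_0,\dots,A_{n-1}]$ and, if $k\ge1$, that of degree $k-1$ of $[A_1,\dots,A_n]$. By induction on $n$, it does not depend on the $A_j$ with $j>k$.

Taking $k=2$, we may therefore assume $A_j=A_0e^{jV}$ for $j=3,4$ as well. Then \eqref{eq:dc} gives $[A_j,\dots,A_{j+l}](\tau)=A_0e^{(j+l\tau)V}$ by induction on $l$.
\end{proof}

\subsection{Concatenation and time re-parameterization}

In Problem~\ref{p:ref}, adjacency gives $d(R_i,R_{i+1})<2\theta$. Hence the midpoint $M_i=G(R_i,R_{i+1},\frac12)$ lies in $S_i\cap S_{i+1}$ for $1\le i<m$. Put $M_0=R_0$, $M_m=R_f$ and
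\[
c_i=\big[M_{i-1},G(M_{i-1},R_i,\tfrac12),R_i,G(R_i,M_i,\tfrac12),M_i\big].
\]
The curve of \cite{source} is $c(\tau)=c_i(\tau-i+1)$ for $\tau\in[i-1,i]$, $1\le i\le m$.

\begin{thm}\label{thm:ref}
For the data of Problem~\ref{p:ref}, the curve $\gamma(t)=c(m\,s(t/T))$ is $C^2$ and stays in $\bigcup_{i=1}^mS_i$. It satisfies $\gamma(0)=R_0$ and $\gamma(t)=R_f$ for $t\ge T$. Its velocity and geometric acceleration vanish at $t=0$ and $t=T$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:cell}, $c_i$ is a smooth curve in $S_i$ from $M_{i-1}$ to $M_i$. Fix $1\le i<m$ and put $V=\frac14\log(R_i^\top R_{i+1})$. The first three control points of $c_{i+1}$ are $M_ie^{jV}$, $j=0,1,2$. The last three of $c_i$, read backward, are $M_ie^{-jV}$. Lemma~\ref{lem:jet} gives
\[
c(i+\tau)=M_ie^{4\tau V}+O(|\tau|^3)
\]
for both signs of $\tau$. The one-sided derivatives thus agree up to order two, so $c$ and $\gamma$ are $C^2$. Since $s'$ and $s''$ vanish at $0$ and $1$, we have $\dot\gamma=\ddot\gamma=0$ at $t=0,T$. The geometric acceleration is the tangential part of $\ddot\gamma$, so it vanishes there too.
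\end{proof}

\section{Control barrier function analysis}\label{sec:cbf}

We first recall the design of \cite{source}. Put $\epsilon=4\sin^2(\theta/2)$ and $r_i(R)=\epsilon-\|R-R_i\|_F^2/2$, so that $r_i>0$ exactly on $S_i$. For a safety margin $\delta>0$, define
\[
H=\sum_{i\in\mathcal N}s(r_i/\epsilon),\qquad h=H-\delta .
\]
Every attitude with $h\ge0$ lies in a cell. By \eqref{eq:dyn}, $L_fh=\nabla H^\top\omega$ and $L_gL_fh=\nabla H^\top J^{-1}$. The singular points, at which the torque does not affect $\ddot h$, are therefore the critical points of $H$.

The truncation level $\xi>0$ is chosen in \cite{source} as a lower bound for $h$ on the singular points in $\{h\ge0\}$. In other words,
\begin{equation}\label{eq:xi}
\nabla H(R)\neq0\quad\text{whenever}\quad 0\le h(R)<\xi .
\end{equation}
The following result shows that this choice can be made.

\begin{prop}\label{prop:sing}
For every finite family of cells there is $\delta_*>0$, given by \eqref{eq:dstar}, such that $\nabla H\neq0$ wherever $0<H<\delta_*$. Thus \eqref{eq:xi} holds for all $\delta,\xi>0$ with $\delta+\xi\le\delta_*$.
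\end{prop}

The proof is in the Appendix.

Let $\chi:\mathbb R\to\mathbb R$ be twice differentiable, with $\chi(0)=0$, $\chi'>0$ on $(-\infty,1)$ and $\chi=1$ on $[1,\infty)$. Let $\alpha,\beta$ be $C^1$ extended class $\mathcal K$ functions. Set
\[
b=\chi(h/\xi),\qquad b_1=L_fb+\alpha(b),
\]
and define the sets of states $C_b=\{b\ge0\}=\{h\ge0\}$ and $C_{b1}=\{b_1\ge0\}$. Let $u_{\rm nom}(t,x)$ be continuous and locally Lipschitz in $x$, locally uniformly in $t$. The controller is
\begin{equation}\label{eq:qp}
\begin{aligned}
u(t,x)={}&\arg\min_{u\in\mathbb R^3}\|u-u_{\rm nom}\|^2\\
&\text{s.t. } L_gb_1\,u+L_fb_1+\beta(b_1)\ge0 .
\end{aligned}
\end{equation}

\begin{thm}\label{thm:main}
Let $\delta,\xi>0$ satisfy \eqref{eq:xi}. Then \eqref{eq:qp} has a unique minimizer at every $x\in C_b$, and this controller renders $C_b\cap C_{b1}$ forward invariant for \eqref{eq:dyn}.

If $\chi$ is $C^2$, a local solution exists from every state in $C_b\cap C_{b1}$. If $\chi''$ and $\alpha'$ are locally Lipschitz, the controller is locally Lipschitz in $x$ near $C_b$ and that solution is unique.
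\end{thm}

\begin{proof}
Write the constraint as $a^\top(u-u_{\rm nom})+\sigma\ge0$. With $\chi',\chi''$ evaluated at $h/\xi$, the chain rule gives
\begin{align*}
a&=\frac{\chi'}{\xi}J^{-1}\nabla H,\\
\sigma&=\beta(b_1)+a^\top u_{\rm nom}+\frac{\chi''}{\xi^2}(L_fh)^2\\
&\qquad+\frac{\chi'}{\xi}\big(L_f^2h+\alpha'(b)L_fh\big).
\end{align*}
If $0\le h<\xi$, then $a\ne0$ by \eqref{eq:xi}. If $h\ge\xi$, then $\chi'=\chi''=0$, so $b_1=\alpha(1)$ and $\sigma=\beta(\alpha(1))>0$. Hence $\|a\|^2+\sigma^+>0$ on $C_b$.

Wherever this quantity is positive, the minimizer is
\begin{equation}\label{eq:u}
u=u_{\rm nom}+\frac{\sigma^-}{\|a\|^2+\sigma^+}\,a .
\end{equation}
Indeed, for $\sigma\ge0$ the formula returns $u_{\rm nom}$, which is feasible. For $\sigma<0$ it returns $u_{\rm nom}-\sigma a/\|a\|^2$, the orthogonal projection of $u_{\rm nom}$ onto the feasible half-space.

For invariance, note that a differentiable function $y$ with $y(0)\ge0$ and $\dot y\ge-\psi(y)$, where $\psi$ is of extended class $\mathcal K$, stays nonnegative. If $y(t_1)<0$, then between the last zero before $t_1$ and $t_1$ we would have $y<0$ and hence $\dot y>0$, contradicting the mean value theorem. Now take a solution starting in $C_b\cap C_{b1}$. The constraint says $\dot b_1\ge-\beta(b_1)$, so $b_1\ge0$ throughout. Then $\dot b=b_1-\alpha(b)\ge-\alpha(b)$, so $b\ge0$ throughout.

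Finally, if $\chi$ is $C^2$, then $a$ and $\sigma$ are continuous. So \eqref{eq:u} is continuous on the open set of pairs $(t,x)$ where its denominator is positive, and Peano's theorem gives a local solution. If $\chi''$ and $\alpha'$ are locally Lipschitz, then $a$, $\sigma$ and \eqref{eq:u} are locally Lipschitz in $x$ on that set. Solutions starting in $C_b\cap C_{b1}$ do not leave it, so they are unique.
\end{proof}

\begin{rem}
The first paragraph of Theorem~\ref{thm:main} is \cite[Theorem~2]{source}, for every pair $(\delta,\xi)$ allowed by that design. The additional smoothness in the second paragraph is used only for existence, uniqueness and Lipschitz continuity. The original proof relies on such smoothness tacitly, when it treats $L_fb_1$ as locally Lipschitz. The functions used in the simulations of \cite{source}, namely $\chi(y)=1+\min\{y-1,0\}^3$ and $\alpha(y)=\beta(y)=y$, have it.
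\end{rem}

\begin{rem}
The theorem is not confined to small margins. The critical values of $H$ form a compact set, so a level $\xi$ satisfying \eqref{eq:xi} exists exactly when $\delta$ is not one of them. By Sard's theorem, the critical values of a smooth function have measure zero, so this holds for almost every $\delta>0$.
\end{rem}

\begin{rem}
That strict feasibility at the zeros of $a$ yields a Lipschitz controller is known \cite{jankovic}. Formula \eqref{eq:u} makes it immediate. The closest formula we know is \cite[Eq.~(17)]{decay}, which also has a positive part in its denominator. There the extra term comes from a different optimization problem and changes the controller, and the zeros of the denominator still need a separate argument.
\end{rem}

\section{Examples}

The first example shows that some margins must be excluded, contrary to \cite[Proposition~3]{source}. The second shows that invariance cannot be strengthened to existence for all time.

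\begin{exmp}
Take two cells with $\theta<d(R_1,R_2)<2\theta$, and represent their centers by $p_1,p_2$ with $p_1^\top p_2>0$. Let $\delta$ be the minimum of $H$ on the arc from $p_1$ to $p_2$, which is $\delta_*$. The reference trajectory from $R_1$ to $R_2$ runs along this arc, so it lies in $\{h\ge0\}$, as \cite{source} requires.

On the arc, $H$ equals $1$ at the ends and is smaller nearby, so the minimum is attained at an interior point $q$. For a unit vector $n$ orthogonal to $p_1$ and $p_2$, formula \eqref{eq:Hq} gives
\[
H(q\cos t+n\sin t)=\delta-\tfrac12\lambda t^2+O(t^4),
\]
where $\lambda=\sum_p\varphi'(p^\top q)\,p^\top q>0$. The derivative of $H$ at $q$ thus vanishes both along the arc and across it, so $\nabla H=0$ there.

Start \eqref{eq:dyn} with the attitude and velocity of the curve $q\cos t+n\sin t$ at $t=0$. For any $\xi>0$, this state has $b=b_1=0$. It is singular, so every continuous torque gives $h=\dot h=0$ and $\ddot h=-\lambda<0$ at $t=0$. The state leaves $C_b$ at once, whichever such torque is applied.
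\end{exmp}

\begin{exmp}
Assume \eqref{eq:xi} and take $\alpha(y)=\beta(y)=y$. Along a solution, $e^tb_1$ is nondecreasing and is the derivative of $e^tb$. Therefore
\[
e^tb(t)\ge b(0)+t\,b_1(0).
\]
Since $b\le1$, no solution with $b(0)\ge0$ and $b_1(0)>e$ extends to $t=1$. Such states occur at every attitude with $0\le h<\xi$: take $\omega$ to be a large positive multiple of $\nabla H$. Finite escape times were observed for an untruncated barrier in \cite[Example~1]{rect}. Truncation does not remove them.
\end{exmp}

\section{Conclusion}

We have reproved both theorems of \cite{source} for the original constructions. The $C^2$ property holds because consecutive B\'ezier pieces agree with one geodesic to second order. The safety theorem follows from one formula for the controller and two uses of a sign argument. It holds on the interval of existence of each solution whenever the truncation satisfies \eqref{eq:xi}, which can be arranged for all sufficiently small margins and arbitrary overlaps.

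\section*{Appendix}

Let $P\subset\mathbb S^3$ consist of both quaternions representing each center. If $p$ represents $R_i$ and $q$ represents $R$, then $r_i(R)/\epsilon=((p^\top q)^2-\kappa^2)/(1-\kappa^2)$. Hence
\begin{equation}\label{eq:Hq}
H(q)=\sum_{p\in P}\varphi(p^\top q),
\end{equation}
where $\varphi(y)=s\big((y^2-\kappa^2)/(1-\kappa^2)\big)$ for $y>\kappa$, and $\varphi(y)=0$ otherwise. The function $\varphi$ is smooth, is positive for $y>\kappa$, and has $\varphi'>0$ on $(\kappa,1)$.

Let $K$ be the set of unit vectors $\sum_{p\in Q}v_pp$ with $v_p\ge0$, where $Q$ ranges over the subsets of $P$ whose caps $U_p$ have a common point. Finitely generated cones are closed, so $K$ is compact, and it contains $P$. Define
\begin{equation}\label{eq:dstar}
\delta_*=\min_KH .
\end{equation}
When no three cells meet, $K$ represents the centers and the geodesic paths between centers of adjacent cells. This is the set examined in the appendix of \cite{source}. The first step below is the averaging argument familiar from Kirszbraun's theorem on intersecting balls.

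\begin{proof}[Proof of Proposition~\ref{prop:sing}]
Let $q=\sum_{p\in Q}v_pp\in K$, and let $z$ lie in every $U_p$ with $p\in Q$. Then
\[
\sum_{p\in Q}v_p\,p^\top q=1\ge z^\top q>\kappa\sum_{p\in Q}v_p .
\]
So $p^\top q>\kappa$ for some $p$, and $H(q)>0$. Hence $\delta_*>0$.

It remains to show that every critical point $q$ with $H(q)>0$ lies in $K$. We may assume $q\notin P$. The set $Q=\{p\in P:q\in U_p\}$ is nonempty, and its caps have $q$ in common. The Lagrange condition for \eqref{eq:Hq} on the sphere reads
\[
\sum_{p\in Q}\varphi'(p^\top q)\,p=\lambda q ,
\]
and all coefficients on the left are positive. Taking the inner product with $q$ gives $\lambda>0$. Dividing by $\lambda$ shows that $q\in K$.
\end{proof}

\end{document}
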